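# Resetting Windows in Optimal Control with a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** It can be too late to start over. Can it also be too early, and is there only one right period for it? We study these questions for the rendez-vous problem of De Bruyne and Mori, in which a Brownian particle is rewarded for being at a point target at a deadline and can be reset at a fixed cost. In one dimension we prove that, for every reward above the critical one, the times at which resetting can be optimal form a single window. Its length grows as the logarithm of the reward, with an exact prefactor. In all sufficiently high dimensions the single-window property fails: for explicit rewards just above threshold, the optimal policy switches resetting on, off, and on again. We also show that, in every fixed dimension and for horizons above an explicit time, the onset of resetting has a critical exponent that varies continuously with the horizon.

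---

Restarting a random process often improves its performance [1,2]. Much of the literature optimizes a constant resetting rate, for instance for processes of fixed duration [3] or in the presence of costs, where the optimal rate can undergo continuous and discontinuous transitions [4]. De Bruyne and Mori [5] let the decision depend on both state and time. This leads to an impulse control problem [6] with a moving boundary.

Their main finite-horizon example is a one-dimensional rendez-vous. They computed the critical reward below which one never resets, and the last moment at which a reset is useful. They also observed numerically that the boundary moves non-monotonically and disappears far from the deadline (see also [7]). To our knowledge, nothing further has been proved about this problem. In this paper we ask whether the boundary, once gone, can come back. The answer depends on the dimension.

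Consider Brownian motion in $\mathbb R^d$ with diffusion constant $D=1$ and propagator $p_\tau(x)=(4\pi\tau)^{-d/2}e^{-|x|^2/4\tau}$. At any stopping time the particle may be reset, at unit cost, to a point $x_0$ with $|x_0|=1$. At the deadline it earns $\alpha\,\delta(x)$. For $d=1$, our $\alpha$ and $\tau$ are the quantities $\alpha/(cx_f)$ and $D\tau/x_f^2$ of Ref. [5].

Let $u(x,\tau)$ be the optimal payoff when a time $\tau$ remains, and set $J(\tau)=u(x_0,\tau)$. The optimal policy resets on the region $\mathcal R(\tau)$, and $\mathcal W$ denotes the set of times at which this region is present:

$$\mathcal R(\tau)=\{x:u(x,\tau)=J(\tau)-1\},\qquad \mathcal W=\{\tau:\mathcal R(\tau)\ne\emptyset\}.\tag{1}$$

We call the connected components of $\mathcal W$ *windows*. We write $n(T)$ for the mean number of resets when starting from $x_0$ with horizon $T$. The limit $J(\infty)$ exists, and $n(\infty)$ stands for any limit point of $n(T)$ as $T\to\infty$.

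A reset followed by free motion has net value $\phi(\tau)=\alpha p_\tau(x_0)-1$. Its maximum is $\epsilon=\alpha/\alpha_c-1$, attained at $\tau_c$, where

$$\tau_c=\frac1{2d},\qquad \alpha_c=\Big(\frac{2\pi e}{d}\Big)^{d/2}.\tag{2}$$

As in Ref. [5], one never resets if $\alpha\le\alpha_c$. From now on $\alpha>\alpha_c$. Then $\{\phi\ge0\}$ is an interval $[\tau_-,\bar\tau]$, which contains $\mathcal W$ (Appendix A). The time $\tau_-$ is called $\tau^*$ in Ref. [5].

**Theorem 1 (a single window).** *Let $d=1$ and $\alpha>\alpha_c$. There is a time $\tau_+\in(\tau_-,\infty)$ such that*

$$\mathcal W=(\tau_-,\tau_+].\tag{3}$$

*One has $J'>0$ on $(0,\tau_+)$ and $J'<0$ on $(\tau_+,\infty)$. For $\tau\in\mathcal W$ the resetting region is $\{|x|\ge b(\tau)\}$, and $2\le b(\tau_+)<\infty$.*

In forward time, the resetting region therefore appears abruptly, at a finite distance from the target. The proof is in Appendix B. It shows that the profile $-\partial_xu$ stays skewed away from the target, despite the moving boundary.

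A fresh start is worth more than its cost up to $\bar\tau\simeq\alpha^2/4\pi$, but for large rewards the true window is much shorter. To describe it, let

$$\vartheta(x,\tau)=\frac12+\sum_{k\ge1}e^{-k^2\pi^2\tau}\cos k\pi x,\qquad g(\tau)=\partial_\tau\vartheta(1,\tau).\tag{4}$$

Here $\vartheta$ is the propagator with reflecting walls at $\pm1$, and $\vartheta(x,\infty)=1/2$.

**Theorem 2 (large rewards).** *Let $d=1$. There is an absolute constant $C$ such that, for all $\alpha>\alpha_c$,*

$$\frac{\ln(2\alpha)}{\pi^2}\le\tau_+\le\frac{\ln\alpha}{\pi^2}+C.\tag{5}$$

*As $\alpha\to\infty$, for fixed $\tau\in(0,\infty)$ and $T\in(0,\infty]$,*

$$b(\tau)-1\sim\sqrt{\frac{2}{\alpha g(\tau)}},\qquad \alpha\vartheta(1,T)-J(T)\sim K(T)\sqrt\alpha,\qquad n(T)\sim\frac{K(T)}2\sqrt\alpha,\tag{6}$$

*where $K(T)=2\int_0^T\vartheta(0,T-s)\sqrt{2g(s)}\,ds$.*

Numerically, $K(\infty)\approx0.68$. The limiting policy, which resets whenever this brings the particle closer to the target, was anticipated in Ref. [5]. Reflecting limits and square-root losses are known in other problems with small fixed costs [8,9]. Equation (5) concerns the end of the window, where $b\ge2$ and the reflecting approximation breaks down. The proof is in Appendix C.

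We next turn to high dimensions, which describe many walkers that are reset together and must all meet at the target.

**Theorem 3 (re-entrant resetting).** *Fix $a>0$ and let $d\to\infty$ with $\epsilon=(a+o(1))(\ln d)^2/d$. Then*

$$\frac{d}{(\ln d)^2}\,J(\infty)\longrightarrow\max_{j\in\mathbb N}\Big[ja-\frac{j(j^2-1)}{12}\Big].\tag{7}$$

*Moreover, for each integer $k\ge1$:*

*(i) if $k(k-1)/4<a<k(k+1)/4$, then $n(\infty)\to k$;*

*(ii) if $k(k+1)/4<a<(k+1)^2/4$, then there are at least two windows for all sufficiently large $d$.*

For example, the reward $\alpha=\alpha_c[1+3(\ln d)^2/(4d)]$ gives at least two windows when $d$ is large.

The mechanism is that, in high dimension, an attempt almost always fails, and its failure becomes evident after a nearly deterministic delay. The controller must schedule attempts around $\tau_c$, at least one delay apart. Once it is too late to fit in $k+1$ attempts, it can still be too early to begin the best schedule of $k$ attempts. The optimal action is then to wait, wherever the particle is. The proof is in Appendix D.

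Finally, we determine the order of the transition at $\alpha_c$.

**Theorem 4 (onset of resetting).** *Fix $d\ge1$ and $T\in(\tau_c,\infty)$. Let $B$ be free Brownian motion started at $x_0$, and set*

$$\theta=\frac{\tau_c}{T-\tau_c},\qquad \Pi(z)=\mathbb P\Big(|B_{T-\tau_c}|^2\ge1+\frac2d\ln\frac1z\Big).$$

*As $\epsilon\downarrow0$,*

$$J(T)-\alpha p_T(x_0)\sim\frac{\epsilon\,\Pi(\epsilon)}{1+\theta}=\epsilon^{\,T/(T-\tau_c)+o(1)},\qquad n(T)\sim\Pi(\epsilon).\tag{8}$$

*For an infinite horizon, $J(\infty)\sim\epsilon$ and $n(\infty)\to1$.*

The exponent of the gain from resetting thus takes every value in $(1,\infty)$ as $T$ varies, and the transition is of first order at $T=\infty$. The proof is in Appendix E.

To summarize, there is exactly one period in which to start over on the line, while in high dimension there can be more than one. Our proof gives no explicit dimension at which re-entrance begins. In particular, it does not decide whether the window is always unique for $d=2$ or $d=3$.

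## Appendix A: General properties of the optimal payoff

This appendix collects facts valid in every dimension. Throughout, $B$ denotes free Brownian motion.

For bounded Lipschitz $f$ with $f\ge f(x_0)-1$, let $S_\tau f(x)=\sup\mathbb E_x[f(X_\tau)-N_\tau]$. Here $X$ is the controlled process and $N_\tau$ counts its resets. We use the following standard results on impulse control and optimal stopping [6,10].

- The operators $S_\tau$ form a semigroup, and $S_\tau f(x)$ is continuous in $(x,\tau)$.
- $S_\tau f$ is the value of the stopping problem for $B$ in which stopping with time $s$ left pays $S_sf(x_0)-1$, and never stopping pays $f$.
- Along $B$, this value is a supermartingale, and a martingale until it first touches the obstacle. Off the contact set it solves the heat equation. Resetting at each contact is optimal.

By its definition, $S_\tau$ is convex, preserves order, and commutes with adding constants.

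We also use a *no-reset criterion*: if $p_s*f\ge(p_s*f)(x_0)-1$ everywhere for all $s\le\tau$, then $S_\tau f=p_\tau*f$. Indeed, $(p_{\tau-t}*f)(X_t)-N_t$ is then a supermartingale under every policy. Consequently

$$u(\cdot,\tau)=S_{\tau-\eta}(\alpha p_\eta),\qquad 0<\eta\le\min(\tau,\tau_-),\tag{A1}$$

does not depend on $\eta$, and $u=\alpha p_\tau$ for $\tau\le\tau_-$. This defines the payoff for the delta reward. It agrees with the narrow-Gaussian limit prescribed in Ref. [5], because $S_\tau(\alpha p_\eta)=u(\cdot,\tau+\eta)$.

For $\tau\ge\tau_-$, subtracting the martingale $\xi_t=\alpha p_{\tau-t}(B_t)$ in the stopping problem gives

$$u(x,\tau)=\alpha p_\tau(x)+\sup_{\sigma\le\tau-\tau_-}\mathbb E_x\big[(J(\tau-\sigma)-1-\xi_\sigma)^+\big].\tag{A2}$$

Let $\ell(\tau)=\sup_{s\le\tau}(J(s)-1)^+$. Since one can always wait and then reset,

$$\ell(\tau)\le u(x,\tau)\le\ell(\tau)+\alpha p_\tau(x).\tag{A3}$$

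This has three consequences.

**(a)** If $\tau\in\mathcal W$, then $J(\tau)-1=\ell(\tau)$.

**(b)** Since $J-1\le\ell+\phi$, the equality $J-1=\ell$ forces $\phi\ge0$. Hence $\mathcal W\subset[\tau_-,\bar\tau]$, the function $\ell$ is constant after $\bar\tau$, and $J(\infty)=\ell(\bar\tau)$.

**(c)** If $\ell(s)<\ell(\tau)$, then $\mathcal W$ meets $(s,\tau]$. Otherwise $u(\cdot,\tau)=p_{\tau-s}*u(\cdot,s)$, and letting $|x|\to\infty$ in (A3) would give $\ell(\tau)=\ell(s)$.

Finally, the payoff of a fixed policy, divided by $\alpha$, is affine in $1/\alpha$. Therefore

$$J(T)/\alpha\ \text{ is convex in }1/\alpha,\text{ with subgradient }-n(T).\tag{A4}$$

This passes to the limit $T\to\infty$. When convex functions converge on an open interval, their subgradients converge wherever the limit is differentiable. All our statements about $n$ follow from this fact after rescaling.

## Appendix B: A single window in one dimension

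Here we prove Theorem 1, with $d=1$ and $x_0=1$. Write

$$w=u-J+1,\qquad q=-u_x,\qquad v=u_\tau .$$

**Regularity.** Coupling two copies of $|B|$ in the stopping problem shows that $u$ is even and nonincreasing in $|x|$. Hence $\{w>0\}=\{|x|<b(\tau)\}$ with $b\in(1,\infty]$. On this open set $u$ is smooth, analytic in $x$, and $v=u_{xx}=-q_x$. In particular $J$ is smooth. The strong maximum principle gives $q>0$ for $0<x<b$.

For $\eta=\tau_-/2$ and small $s$ we have $u(\cdot,\tau\pm s)=S_{\tau-\eta}(\alpha p_{\eta\pm s})$. The order and convexity properties of $S$ then give, for $\tau\ge\tau_-$ and in the sense of distributions,

$$|u_\tau|\le C\alpha\tau_-^{-3/2},\qquad u_{\tau\tau}\ge-C\alpha\tau_-^{-5/2}.\tag{B1}$$

The stopping problem expresses $u$ as a supremum of functions of the starting point with uniformly bounded second derivatives. Thus $u_{xx}$ is bounded below. The supermartingale property gives $u_{xx}\le u_\tau$. So, away from $\tau=0$, the function $u_{xx}$ is bounded, $q$ is bounded and jointly continuous, and

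$$w_\tau=w_{xx}-J'\,\mathbf 1_{\{w>0\}}\quad\text{a.e.}\tag{B2}$$

Define $\tau_+$ as the first zero of $J'$. Since $\tau_-<1/2$, we have $\tau_+>\tau_-$. Between these two times $J-1=\ell$. Hence $\tau_+\le\bar\tau$ by (b), and $0\le w\le\alpha p_\tau$ on $[\tau_-,\tau_+]$ by (A3).

**Step 1: the region $x\ge1$.** Let $\tau\in[\tau_-,\tau_+]$ and $1\le x<b(\tau)$. Run $(B_t,\tau-t)$ from $(x,\tau)$ until the first time $\sigma$ at which $B_t=1$, or $w=0$, or $\tau-t=\tau_-$. Let $Z$ be the stopping point and $F=\{\sigma=\tau-\tau_-\}$. Then

$$w(x,\tau)=\mathbb E\,w(Z)-\mathbb E[J(\tau)-J(\tau-\sigma)],\qquad q(x,\tau)=\mathbb E\,q(Z),\tag{B3}$$

$$v(x,\tau)=\mathbb E[J'(\tau-\sigma);F^c]+\mathbb E[v(Z);F].\tag{B4}$$

Equation (B3) is optional stopping. For (B4), use the same $\sigma$ with horizon $\tau+s$, a standard device in optimal stopping [10]. It gives

$$u(x,\tau+s)-u(x,\tau)\ge\mathbb E[J(\tau+s-\sigma)-J(\tau-\sigma);F^c]+\mathbb E[u(B_\sigma,\tau_-+s)-u(Z);F].$$

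Divide by $s$ and let $s\to0$ from both sides. This is allowed because $u$ is Lipschitz in time, and smooth near each point of the line $\tau=\tau_-$, where $w>0$.

Since $\partial_\tau p_{\tau_-}>0$ on $[1,\infty)$, (B4) shows that $v>0$ on $[1,b)$ for $\tau<\tau_+$.

We next bound $v$ where $q$ is small. For every $\tau_2<\tau_+$ and $\eta>0$ there is $C_\eta$ such that

$$v\le J'+\eta+C_\eta q\qquad\text{for }1\le x<b(\tau),\ \ \tau_-\le\tau\le\tau_2.\tag{B5}$$

To see this, let $C_1=\max|J''|/\min J'$ on $[\tau_-,\tau_2]$. Then $J'(\tau-\sigma)\le J'(\tau)+C_1[J(\tau)-J(\tau-\sigma)]$. Equations (B3) and (B4) yield

$$v(x,\tau)\le J'(\tau)+C_1\mathbb E\,w(Z)+\mathbb E[v(Z);F].$$

On $x\ge1$, the functions $C_1w$ and $v(\cdot,\tau_-)$ are continuous, tend to zero uniformly at infinity, and vanish wherever $q$ does. By compactness, each is at most $(\eta+C_\eta q)/2$ for some $C_\eta$. The identity $q=\mathbb E\,q(Z)$ now gives (B5).

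**Step 2: the region $x\le1$.** We use Sturm's theorem in the form given by Angenent [11]: if a solution of the heat equation on an interval never vanishes at the endpoints, its number of zeros is finite and nonincreasing in time. A zero of multiplicity $j$ is preceded by at least $j$ distinct zeros, since the leading term of its parabolic Taylor expansion is a Hermite polynomial. The initial number of zeros therefore bounds later zeros counted with multiplicity.

Apply this on $[-1,1]$ to $v-\nu$, for any constant $\nu\le0$. For $\tau<\tau_+$ the boundary values $J'-\nu$ are positive. For small $\tau$ the Gaussian formula shows that there are at most two zeros. So there are at most two zeros, with multiplicity, for all $\tau<\tau_+$.

Now $v$ is even and $\int_0^1v\,dx=-q(1,\tau)<0$. It follows that $v$ has exactly one zero $r(\tau)\in(0,1)$, and that

$$v<0\ \text{on }[0,r),\qquad v_x>0\ \text{on }(0,r],\qquad v>0\ \text{on }(r,b).\tag{B6}$$

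For the middle statement, a critical point in $(0,r]$ would give two double zeros at some level $\nu\le0$.

**Step 3: skewness.** By (B6), $q(\cdot,\tau)$ rises from $0$ to a nondegenerate maximum $\bar q(\tau)$ at $r$, and then falls to $0$. For $0<z<\bar q$, let $x_-<r<x_+$ be the two points where $q=z$. Define

$$L(z,\tau)=q_x(x_-,\tau),\qquad R(z,\tau)=-q_x(x_+,\tau),\qquad M(\tau)=-v(0,\tau).$$

Comparing slopes at equal heights is a classical idea from front propagation [12]. Here we compare the two flanks of one profile. We claim that

$$L\ge R\qquad\text{for all }\tau<\tau_+.\tag{B7}$$

Equation (B6) gives $L<M$. Hence (B7) at a given time implies

$$v<M\ \text{on }(r,b),\qquad\text{and in particular}\quad J'<M.\tag{B8}$$

For $\tau\le\tau_-$ we have $q\propto ye^{-y^2/2}$ with $y=x/\sqrt{2\tau}$, so $|q_x|/q\propto|y-1/y|$. The claim then amounts to $y_+\le1/y_-$. This holds because, for $y=e^{-s/2}<1$, the logarithm of $q$ at $y$ exceeds that at $1/y$ by $\sinh s-s>0$.

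Suppose now that $J'<M$ on $[\tau_-,\tau_2]$, with $\tau_2<\tau_+$. We show that $G=L-R\ge0$ on this interval. By the chain rule, both slopes solve $P_\tau=P^2P_{zz}$. Therefore

$$G_\tau=L^2G_{zz}+(L+R)R_{zz}\,G.\tag{B9}$$

As $z\to0$, uniformly in $\tau$, we have $L\to M$ and, by (B5), $\limsup R\le J'$. So $G>0$ for $z\le z_0$, for some $z_0>0$. At $z=\bar q(\tau)$, the function $G$ extends continuously by zero. Moreover

$$R_{zz}=-\big(q_{xx}^2+Rq_{xxx}\big)/R^3,$$

where the derivatives of $q$ are taken at $x_+$. This is negative near $z=\bar q$, because the maximum is nondegenerate. The rest of the region $z\ge z_0$ corresponds to a compact subset of $\{w>0\}$ on which $R$ is bounded away from zero. Hence the coefficient of $G$ in (B9) is bounded above, and the maximum principle gives $G\ge0$.

If $M-J'$ had a first zero in $(\tau_-,\tau_+)$, then (B7) would hold at that time by continuity. This contradicts (B8). So (B7) and (B8) hold for all $\tau<\tau_+$.

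**Step 4: the boundary does not return.** By (B7), $\partial_z(x_-+x_+)=1/L-1/R\le0$. Hence $x_-+x_+\ge2r$, which means

$$q(r+y,\tau)\ge q(r-y,\tau)\qquad(y>0).$$

For $y\ge r$ this is immediate, since $q$ is odd.

The limit points of $r(\tau)$ as $\tau\uparrow\tau_+$ form an interval on which $v(\cdot,\tau_+)$ vanishes. By analyticity, this interval is a single point. If that point were below $1$, then $v$ would be positive in a backward neighborhood of $(1,\tau_+)$. Since $v(1,\tau_+)=0$, the strong maximum principle rules this out. Thus $r\to1$, and

$$q(1+y,\tau_+)\ge q(1-y,\tau_+)\qquad(y>0).\tag{B10}$$

The inequality is strict for $y$ slightly larger than $1$. It also implies $b(\tau_+)\ge2$.

Let $\tilde u(\cdot,s)=p_s*u(\cdot,\tau_+)$. For every $s>0$,

$$\partial_s\tilde u(1,s)=-\int_0^\infty\frac{y}{2s}\,p_s(y)\,\big[q(1+y,\tau_+)-q(1-y,\tau_+)\big]dy<0.$$

Consequently $\tilde u(x,s)\ge J(\tau_+)-1>\tilde u(1,s)-1$. The no-reset criterion gives $u(\cdot,\tau_++s)=\tilde u(\cdot,s)$. So $J'<0$ and $\mathcal R=\emptyset$ for all $\tau>\tau_+$.

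**Step 5: the boundary is present throughout $(\tau_-,\tau_+]$.** Suppose that $b(\tau)=\infty$ for such a $\tau$. We first show that, for some $\gamma>0$ and some integer $j\ge1$,

$$J(\tau)-J(\tau-t)\ge\gamma t^j\qquad(0\le t\le\tau-\tau_-).\tag{B11}$$

For $\tau<\tau_+$ take $j=1$. For $\tau=\tau_+$ it suffices that some derivative $J^{(j)}(\tau)=\partial_x^{2j}u(1,\tau)$ is nonzero. If all of them vanished, analyticity on $\mathbb R$ would give $u(1+y,\tau)+u(1-y,\tau)=2J(\tau)$ for all $y$. But the left side tends to $2J(\tau)-2$.

Now take $x\ge2$ in Step 1. Since $w\le1$ on $[1,\infty)$,

$$\mathbb E\,w(Z)\le\mathbb P\Big(\sup_{t\le\sigma}|B_t-x|\ge\frac x2\Big)+\alpha p_{\tau_-}(x/2)\,\mathbb P(F).$$

By the Markov and Burkholder–Davis–Gundy inequalities, the right side is at most $C[x^{-2j}+p_{\tau_-}(x/2)]\,\mathbb E\sigma^j$, with $C$ independent of $x$. For large $x$, (B3) and (B11) then give $w(x,\tau)\le0$, a contradiction.

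Since $\mathcal R(\tau)$ is empty for $\tau\le\tau_-$, Theorem 1 follows. ∎

## Appendix C: Large rewards

Here we prove Theorem 2, keeping the notation of Appendix B. Set $Q(\tau)=q(1,\tau)$ and $h(\tau)=-\partial_\tau\vartheta(0,\tau)$. Jacobi's product $2\vartheta(1,\tau)=\prod_{k\ge1}\tanh(k\pi^2\tau/2)$ shows that $g>0$. The series (4) and its Poisson resummation give

$$g\le Ce^{-\pi^2\tau},\qquad h\asymp(1+\tau^{-3/2})e^{-\pi^2\tau}.$$

On $[-1,1]$, $u$ solves the heat equation with $u_x(\pm1,\tau)=\mp Q$. Hence

$$u(x,\tau)=\alpha\vartheta(x,\tau)-2\int_0^\tau\vartheta(1-x,\tau-s)\,Q(s)\,ds.\tag{C1}$$

**Lower bound on $\tau_+$.** Since $\vartheta(0,\cdot)\ge\vartheta(1,\cdot)$, (C1) gives $u(0,\tau)-u(1,\tau)\ge2\alpha e^{-\pi^2\tau}$. Integrating (B10) over $0<y<1$ gives

$$u(0,\tau_+)-u(1,\tau_+)\le u(1,\tau_+)-u(2,\tau_+)\le1.\tag{C2}$$

Together these prove the lower bound in (5).

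**A bound on the flux.** For $\tau<\tau_+$, (B8) implies

$$Q^2=2\int_1^bqv\,dx\le2M\int_1^bq\,dx\le2M.\tag{C3}$$

Let $Y(\tau)=\int_0^\tau e^{-\pi^2(\tau-s)}Q(s)\,ds$. Differentiating (C1) in time at $x=0$ gives

$$M=\alpha h+2\int_0^\tau g(\tau-s)Q(s)\,ds\le\alpha h+CY.$$

Thus $Q\le\sqrt{2\alpha h}+Y+C$, and $Y'\le-(\pi^2-1)Y+\sqrt{2\alpha h}+C$. Since $\pi^2-1>\pi^2/2$ and $\sqrt h$ is integrable at zero, we get $Y\le C(\sqrt\alpha\,e^{-\pi^2\tau/2}+1)$. Therefore

$$Q^2\le2M\le C(\alpha h+1)\qquad(\tau<\tau_+).\tag{C4}$$

**Upper bound on $\tau_+$.** Let $U(\tau)=\int_0^\infty w\,dx$. By (B2), $w$ is a subsolution of the heat equation on $[\tau_-,\tau_+]$, so $U$ is nonincreasing there.

On $[1,\infty)$ the function $w$ is convex, with value $1$ and slope $-Q$ at $x=1$. Hence $U\ge1/(2Q)$. For $\tau_-\le s\le\tau<\tau_+$ we obtain

$$\frac d{d\tau}\int_0^1w\,dx=-Q-J'\le-\frac1{2U(s)}.$$

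The integral is nonnegative, and at most $U(s)$ at time $s$. It follows that

$$\tau_+\le s+2U(s)^2.\tag{C5}$$

Choose $s$ by $\alpha e^{-\pi^2s}=A$, where $A\ge1$ is a constant, and assume $\alpha$ is large enough that $s\ge2$. The lower bound in (5) gives $s<\tau_+$. Since $\vartheta(0,\cdot)$ decreases, (C1) and (C4) give

$$J(s)-J(s-1)\ge\alpha\int_{s-1}^sg\,dt-2\int_0^1\vartheta(0,t)\,Q(s-t)\,dt\ge A-C\sqrt A.$$

Fix $A$ so that the right side is at least $1$. In (B3) at time $s$, only paths that hit $1$ within unit time then contribute positively to $w$. So, for $x\ge1$,

$$w(x,s)\le\mathbb P_x\big(\min_{t\le1}B_t\le1\big).$$

On $[0,1]$ we have $q_x\le M$, so $w(x,s)\le1+M(s)/2\le C$ by (C4). Hence $U(s)\le C$, and (C5) proves the upper bound in (5) for large $\alpha$. For bounded $\alpha$, use $\tau_+\le\bar\tau\le\alpha^2/4\pi$.

**The asymptotics (6).** As $\alpha\to\infty$, we have $\tau_-\sim1/(4\ln\alpha)$ and $\tau_+\to\infty$. By (C1) and (C4), $J/\alpha=\vartheta(1,\cdot)+O(\alpha^{-1/2})$ locally uniformly on $(0,\infty)$. By (B1), $J''/\alpha\ge-C(\ln\alpha)^{5/2}$. Comparing $J'$ with forward and backward difference quotients of step $\alpha^{-1/4}$ shows that $J'/\alpha\to g$ locally uniformly.

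Fix $\tau>0$ and a small $\eta>0$. Equation (B3) gives

$$\mathbb P(\sigma\ge\eta)\le\frac1{J(\tau)-J(\tau-\eta)}=O(1/\alpha).$$

Insert this and (B1) into (B4), and then let $\eta\to0$. We find $v(x,\tau)\sim\alpha g(\tau)$ uniformly on $1\le x<b(\tau)$. Now use

$$1=w(1,\tau)=\int_1^bq\,dx=\int_1^b(x-1)\,v\,dx$$

and the equality in (C3). They give $(b-1)^2\sim2/(\alpha g)$ and $Q^2\sim2\alpha g$.

For finite $T$, the formula for $J(T)$ follows from (C1) by dominated convergence, using (C4). For $T=\infty$, integrate (C1) over $[0,1]$ and use (C2):

$$J(\infty)=J(\tau_+)-1=\frac\alpha2-\int_0^{\tau_+}Q\,d\tau+O(1).$$

By (5) and (C4), $Q\le C\sqrt{\alpha h}$ on $(0,\tau_+)$, so dominated convergence applies again. The formula for $n(T)$ follows from (A4). ∎

## Appendix D: High dimensions

Here we prove Theorem 3. Let $\epsilon_d=(\ln d)^2/d$ and $\delta=(\ln d)/d^2$, and write $\tau=\tau_c+\delta t$. From

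$$\ln[\alpha_cp_\tau(x_0)]=-\frac d2\Big[\ln\frac\tau{\tau_c}+\frac{\tau_c}\tau-1\Big]$$

we obtain $\phi(\tau)/\epsilon_d\to a-t^2$, locally uniformly in $t$. Define

$$\mu_d(t)=\frac{J(\tau)-1}{\epsilon_d},\qquad\lambda_d(t)=\frac{\ell(\tau)}{\epsilon_d}.$$

For large $d$, the function $\lambda_d$ vanishes for $t\le-\sqrt a-1$. By (b), it is constant for $t\ge\sqrt a+1$.

**The delay.** Start $B$ at $x_0$. The martingale in (A2) satisfies

$$\ln\xi_{\delta s}=\ln[1+\phi(\tau-\delta s)]-\frac{|B_{\delta s}|^2-1}{4(\tau-\delta s)}.$$

For bounded $s$, the martingale $|B_{\delta s}|^2-1-2d\delta s$ has variance $O(\delta)$. Note that $d^2\delta=\ln d$, whereas $d\sqrt\delta=\sqrt{\ln d}$. Doob's inequality therefore gives, for every fixed $s_0$,

$$\sup_{s\le s_0}\Big|\frac{\ln\xi_{\delta s}}{\ln d}+s\Big|\longrightarrow0\quad\text{in probability},\tag{D1}$$

uniformly for bounded $t$.

**The limiting problem.** Fix $\eta\in(0,1)$ and a bounded interval of $t$ containing $[-\sqrt a-1,\sqrt a+1]$. Suppose that $\lambda_d(t)\le\ln d$. Stopping before time $(1-\eta)\delta$ in (A2) then pays only if $\xi_\sigma\le(\ln d)^3/d$. By (D1) this has probability $o(1)$. Hence

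$$\mu_d(t)\le a-t^2+\lambda_d(t-1+\eta)+o(1)\,[1+\lambda_d(t)].\tag{D2}$$

Taking running maxima gives $\lambda_d(t)\le2[a+1+\lambda_d(t-1+\eta)]$. A bounded number of iterations shows that $\lambda_d(t)\le C$, independently of $d$. By continuity, $\lambda_d$ never reaches $\ln d$ when $d$ is large. So (D2) holds on the whole interval, with error $o(1)$.

For the opposite bound, stop in (A2) at the deterministic time at which the maximum $\lambda_d(t-1-\eta)$ is attained, if this maximum is positive. By (D1), $\xi_\sigma\le1/d=o(\epsilon_d)$ with probability tending to one. Thus

$$\mu_d(t)\ge a-t^2+\lambda_d(t-1-\eta)-o(1).\tag{D3}$$

Call $t_1>\dots>t_j$ a *schedule* if all its gaps are at least $1$, and give it the value $\sum_i(a-t_i^2)$. Let $\mu(t)$ be the largest value of a schedule with $t_1=t$, and let $\lambda(t)=\sup_{s\le t}\mu(s)^+$.

Iterating (D2) and (D3) bounds $\mu_d$, up to $o(1)$, by the analogous maxima with minimal gaps $1\mp\eta$. These maxima involve a bounded number of points in a bounded interval, so they converge uniformly to $\mu$ as $\eta\to0$. We conclude that

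$$\mu_d\to\mu,\qquad\lambda_d\to\lambda\qquad\text{locally uniformly}.\tag{D4}$$

**Optimal schedules.** Among schedules with $j$ points, the unique best one has unit gaps and is centered at zero. It has $t_1=(j-1)/2$ and value $A_j$, where

$$A_j=ja-\frac{j(j^2-1)}{12},\qquad A_{j+1}-A_j=a-\frac{j(j+1)}4.$$

Since $J(\infty)=\epsilon_d\lambda_d(\sqrt a+1)$, this proves (7). In case (i), the limit in (7) equals $A_k$ in a neighborhood of $a$, and has slope $k$. Then (A4) gives $n(\infty)\to k$.

In case (ii), we have $0<A_1<\dots<A_{k+1}$. Since $\sqrt a<(k+1)/2$, we can choose $t_0$ with

$$\frac{k-1}2<t_0<k-\sqrt a.$$

A schedule with $t_1\le t_0$ and more than $k$ points has its last point below $-\sqrt a$. Deleting that point increases its value. Therefore $\lambda(t_0)=A_k$. This value is attained only with $t_1=(k-1)/2$, so $\mu(t_0)<A_k$.

By (D4), for large $d$ the time $\tau_0=\tau_c+\delta t_0$ satisfies

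$$J(\tau_0)-1<\ell(\tau_0),\qquad0=\ell(\tau_-)<\ell(\tau_0)<\ell(\bar\tau).$$

By (a), the set $\mathcal W$ misses a neighborhood of $\tau_0$. By (c), it contains times on both sides of $\tau_0$. ∎

## Appendix E: The transition at the critical reward

Here we prove Theorem 4, with $d$ fixed and $\epsilon\downarrow0$. The interval $I=[\tau_-,\bar\tau]$ lies within $O(\sqrt\epsilon)$ of $\tau_c$.

Start from $x_0$ with $\tau\in I$. Since $\xi_0\ge1$ and $I$ shrinks to a point, the probability that $\xi_t\le1/2$ for some $t\le\tau-\tau_-$ is $o(1)$, uniformly in $\tau$. As long as $\ell\le1/2$, (A2) therefore gives $\ell\le\epsilon+o(1)\ell$. By continuity this holds throughout $I$. Since also $\ell(\bar\tau)\ge\phi(\tau_c)=\epsilon$, we find

$$J(\infty)=\ell(\bar\tau)\sim\epsilon.\tag{E1}$$

Now fix $T>\tau_c$, and let

$$\zeta=\alpha_cp_{\tau_c}(B_{T-\tau_c})=\exp\Big[\frac d2\big(1-|B_{T-\tau_c}|^2\big)\Big].$$

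Then $\mathbb P(\zeta\le z)=\Pi(z)$. The Gaussian tail estimate

$$\mathbb P(|B_t|\ge\rho)\sim C_t\,\rho^{(d-3)/2}e^{-(\rho-1)^2/4t}\qquad(\rho\to\infty)$$

shows that $\Pi$ is regularly varying at zero with index $\theta$. By Karamata's theorem,

$$\Phi(z):=\mathbb E(z-\zeta)^+=\int_0^z\Pi(y)\,dy\sim\frac{z\,\Pi(z)}{1+\theta}.$$

Let $\Gamma=J(T)-\alpha p_T(x_0)$. Choosing $\sigma=T-\tau_c$ in (A2) gives

$$\Gamma\ge\mathbb E\big(\epsilon-(1+\epsilon)\zeta\big)^+\sim\Phi(\epsilon).$$

For the upper bound, the optimal stopping time satisfies $T-\sigma\in I$, by (b). Outside an event whose probability is $O(\epsilon^j)$ for every $j$, we have

$$|B_{T-\tau_c}|\le\ln(1/\epsilon),\qquad\sup_{s\in I}|B_{T-s}-B_{T-\tau_c}|\le\epsilon^{1/8}.$$

These bounds imply $\xi_\sigma=(1+o(1))\zeta$ uniformly. Using (A2), (E1) and regular variation, with $j>1+\theta$, we obtain

$$\Gamma\le\mathbb E\big((1+o(1))\epsilon-(1-o(1))\zeta\big)^++O(\epsilon^j)\sim\Phi(\epsilon).$$

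This proves the first part of (8). The statements about $n(T)$ and $n(\infty)$ follow from (A4), after rescaling the variable $1-\alpha_c/\alpha\sim\epsilon$. ∎
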